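# Estimation of Kronecker-Structured Matrices with Unknown Row and Column Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix is a short sum of Kronecker products only relative to an ordering of its rows and columns, and in applications that ordering is often chosen by hand. We ask what it costs to learn it from the data. For a $p\times p$ sum of $K$ Kronecker products of $\sqrt p\times\sqrt p$ factors in unit Gaussian noise, the minimax risk rises only from $Kp$ to $Kp+p\log p$. Efficient estimation appears to cost much more. A semidefinite program is consistent for arbitrary factors once the squared signal norm exceeds $\sqrt K\,p^{3/2}$ if the row ordering is unknown, and $\sqrt K\,p^{7/4}$ if both orderings are unknown. For Gaussian factors, the orderings can be recovered exactly above these levels, while below them low-degree polynomials do essentially no better than the zero estimator. The bounds match in both $p$ and $K$, up to logarithmic factors. We derive consequences for matrix logistic regression and for trace regression with heavy-tailed noise.

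## 1 Introduction

### 1.1 Kronecker Structure and the Ordering Problem

The model $\Theta=\sum_{k=1}^K A_k\otimes B_k$ describes a large matrix with few parameters. It is tractable because a fixed rearrangement of the entries turns $\Theta$ into a matrix of rank $K$. Zhang et al. (2025) use this rearrangement to build robust estimators for trace regression, generalized linear models and bilinear regression, with particular attention to the arbitrary scaling of the factors.

Their EEG application exposes a second arbitrary choice. The columns of an EEG recording are time points and have a natural order. The rows are electrodes and do not, so Zhang et al. sort them by anatomy before fitting the model. The theory takes this sorting as given. Many data sets come with no comparable map, for the rows or for the columns. This suggests the question we study: *how much more signal is needed when the ordering has to be learned?*

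A parameter count suggests very little, since a permutation carries only $p\log p$ nats of information. But without the ordering the rearrangement cannot be formed, and $\Theta$ itself generically has full rank.

### 1.2 Contributions

We answer the question for square factors of equal size. Let $h\in\{0,1,2\}$ be the number of unknown orderings, and put
$$\Gamma_1=\sqrt K\,p^{3/2},\qquad \Gamma_2=\sqrt K\,p^{7/4}.$$

1. *Statistical Cost.* The minimax risk is of order $Kp+p\log p$ when one or both orderings are unknown (Theorem 1).

2. *Efficient Estimation for Arbitrary Factors.* A semidefinite program has vanishing relative error when $\|\Theta\|_{\rm F}^2\gg\Gamma_h\log^{1/4}p$ (Theorem 2). It needs no initialization, incoherence, bound on the condition number, or knowledge of the noise level. The ordering need not be identifiable.

3. *A Matching Threshold.* For Gaussian factors, a polylogarithmic factor above $\Gamma_h$, the orderings are recovered in polynomial time and the error falls to the known-order level $Kp$ (Theorem 3). A polylogarithmic factor below $\Gamma_h$, polynomials of polylogarithmic degree fail (Theorem 4).

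**Table 1.** Value of $\|\Theta\|_{\rm F}^2$ needed for small relative error. The last column omits logarithmic factors and is capped at the trivial level $p^2$.

| Unknown ordering | Unrestricted computation | Elementary efficient method | Efficient upper bound and low-degree lower bound |
|---|---|---|---|
| None | $Kp$ | $Kp$ (rearranged SVD) | $Kp$ |
| Rows | $Kp+p\log p$ | $Kp^{3/2}$ (SVD of each row) | $\sqrt K\,p^{3/2}$ |
| Rows and columns | $Kp+p\log p$ | $p^2$ (no denoising) | $\sqrt K\,p^{7/4}$ |

### 1.3 Related Literature

*Kronecker Estimation.* The rearrangement goes back to Van Loan and Pitsianis (1993). Cai et al. (2022) select the shapes of the factors from the data, Wu and Feng (2023) add sparsity, and Zhang et al. (2025) allow heavy tails. These works all fix the ordering.

*Factorization and Relabelling.* Noiseless factorization of graphs and binary matrices is studied by Imrich (1998), Calderoni et al. (2021), and Voet and De Novellis (2025). The closest statistical work concerns random Kronecker graphs with unknown vertex labels (Leskovec et al., 2010; Liao et al., 2023). There the signal is a high power of one small matrix, and Liao et al. exploit its approximately logarithmic rank. Our factors are large. We know of no earlier rates or computational thresholds for this case.

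*Relaxations and Low-Degree Bounds.* Our program combines a relaxation of projection matrices, as in Vu et al. (2013), with the Cauchy–Schwarz lifting used for tensors by Hopkins et al. (2015) and Barak and Moitra (2016). The lower bound starts from the cumulant inequality of Schramm and Wein (2022) and conditions on the latent labels, as in Even et al. (2025a). Cumulants under random permutations were bounded by Féray (2018) and Even et al. (2025b). We prove the version needed here by a classical cluster expansion (see Friedli and Velenik, 2017, Chapter 5). The new ingredients are the relaxation of the unknown ordering and the count of alternating cycles that shows it to be tight.

### 1.4 Notations and Outline

We write $[p]=\{1,\dots,p\}$, and $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ for the Frobenius and spectral norms. A *cell* is an index pair $x=(i,j)$. The vectorizations of $Z,\Theta,W$ are $z,\theta,w$. Joint cumulants are denoted by $\kappa$. The constant $C$ and those implicit in $\lesssim$ and $\asymp$ are absolute.

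Section 2 gives the minimax risk and the semidefinite estimator. Section 3 locates the threshold. Section 4 treats regression models, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Semidefinite Estimation without an Ordering

### 2.1 Problem Formulation and Minimax Risk

Let $p=m^2$ with $m\ge3$, and let $1\le K\le p$. A *layout* is a bijection $[p]\to[m]^2$. Given a row layout $\pi=(a,b)$ and a column layout $\omega=(c,d)$, let $\mathcal M(\pi,\omega)$ be the set of matrices
$$\Theta_{ij}=\sum_{k=1}^K A_k[a(i),c(j)]\;B_k[b(i),d(j)],\qquad A_k,B_k\in\mathbb R^{m\times m}. \tag{1}$$
Equivalently, the rearranged matrix $\mathcal P_{\pi,\omega}(\Theta)$, which holds $\Theta_{ij}$ in row $(a(i),c(j))$ and column $(b(i),d(j))$, has rank at most $K$.

The class $\mathcal M_0$ fixes both layouts, $\mathcal M_1$ is the union over $\pi$ with $\omega$ known, and $\mathcal M_2$ is the union over both. We observe
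$$Z=\Theta+W,\qquad W_{ij}\ \text{i.i.d. }N(0,1). \tag{2}$$
Section 4 shows that (2) is exactly equivalent to a matrix logistic regression.

**Theorem 1 (Minimax Risk).** *The risk $\inf_{\widehat\Theta}\sup_{\Theta\in\mathcal M_h}\mathbb E\|\widehat\Theta-\Theta\|_{\rm F}^2$ is of order $Kp$ for $h=0$, and of order $Kp+p\log p$ for $h=1,2$. The lower bounds already hold on matrices whose squared norm has the stated order.*

For $K\gtrsim\log p$, knowing the orderings therefore changes the risk by at most a constant factor. The estimator behind the upper bound searches over all layouts.

### 2.2 Motivation: Rectangles

**Definition 1 (Rectangle).** A quadruple $\mathbf i=(i_1,i_2,i_3,i_4)$ is a *rectangle* of the layout $(a,b)$ if
$$a(i_1)=a(i_2),\quad a(i_3)=a(i_4),\quad b(i_1)=b(i_3),\quad b(i_2)=b(i_4).$$

A layout has $p^2$ rectangles, and at most $2p^{3/2}$ of them contain a repeated index. If $K=1$ and $\mathbf i,\mathbf j$ are row and column rectangles, then $\prod_{s=1}^4\Theta_{i_sj_s}$ is a perfect square. Rectangles thus leave a positive trace in the data.

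Let $\mathcal J_h$ be the set of column rectangles that we know in advance. Thus $\mathcal J_1$ consists of all rectangles of $\omega$, while $\mathcal J_2=\{(j,j,j,j):j\in[p]\}$. Write $N_h=|\mathcal J_h|$, so that $N_1=p^2$ and $N_2=p$. For a matrix $M$, define
$$T_M(\mathbf i)=\sum_{\mathbf j\in\mathcal J_h}\prod_{s=1}^4M_{i_sj_s}.$$
For random factors and signal entries of size $\nu\le1$, a row rectangle shifts $T_Z$ by $N_h\nu^4/K$, against noise of size $\sqrt{N_h}$. The two balance when $\nu^2$ equals
$$\gamma_h=\sqrt K\,N_h^{-1/4}=\Gamma_h/p^2 .$$

For arbitrary factors, rectangles cannot always be identified. We therefore optimize over fractional sets of rectangles.

### 2.3 Algorithm: Relaxing the Ordering and the Projection

Let $\mathcal R$ be the set of functions $\rho:[p]^4\to[0,\infty)$ that satisfy $\rho(i_1,i_2,i_3,i_4)=\rho(i_3,i_4,i_1,i_2)$, have total mass at most $p^2$, and put mass at most $2p^{3/2}$ on quadruples with a repeated index. For cells $x_s=(i_s,j_s)$, define the symmetric $p^4\times p^4$ matrix
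$$Q(\rho)_{(x_1,x_2),(x_3,x_4)}=\rho(\mathbf i)\,1\{\mathbf j\in\mathcal J_h\}.$$
Put $K_1=K$ and $K_2=Kp$, that is, $K_h=Kp^2/N_h$.

**Algorithm 1 (Semidefinite Estimator).** Maximize $z^\top Sz$ over $\rho\in\mathcal R$ and symmetric $p^2\times p^2$ matrices $S$, subject to
$$0\preceq S\preceq I,\qquad
\begin{pmatrix}K_h&{\rm vec}(S)^\top\\ {\rm vec}(S)&Q(\rho)\end{pmatrix}\succeq0. \tag{3}$$
For a maximizer $\widehat S$, return the matrix $\widehat\Theta$ with ${\rm vec}(\widehat\Theta)=\widehat Sz$.

The matrix $S$ plays the role of a projection onto a subspace containing the signal. The second constraint ties its entries to one common set of rectangles. The program has polynomial size, and its solution $\widehat S$ is unchanged if $Z$ is rescaled.

### 2.4 Error Analysis

Let $\Lambda(W)$ be the maximum of $w^\top Sw$ over the feasible set of Algorithm 1.

**Theorem 2 (Error Bound for Arbitrary Factors).** *Let $h\in\{1,2\}$. For every $\Theta\in\mathcal M_h$ and every matrix $W$,*
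$$\|\widehat\Theta-\Theta\|_{\rm F}^2\le4\Lambda(W)+8\sqrt{\Lambda(W)}\,\|\Theta\|_{\rm F}. \tag{4}$$
*If $W$ has i.i.d. $N(0,1)$ entries, then $\Lambda(W)\le C\,\Gamma_h\log^{1/4}p$ with probability at least $1-C/p$.*

The relative error therefore vanishes when $\|\Theta\|_{\rm F}^2\gg\Gamma_h\log^{1/4}p$. The factors enter only through $\|\Theta\|_{\rm F}$. They may be sparse, ill-conditioned, or compatible with many different orderings.

## 3 Recovery of the Ordering and the Computational Threshold

Throughout this section we use the *Gaussian prior*. The entries of the $A_k$ are $N(0,\nu^2/K)$, those of the $B_k$ are $N(0,1)$, each unknown layout is uniform, and all of these are independent. Then $\mathbb E\|\Theta\|_{\rm F}^2=\nu^2p^2$.

### 3.1 Exact Recovery above the Threshold

**Algorithm 2 (Rectangle Recovery).**

1. Compute $T_Z(\mathbf i)$ for all quadruples of distinct rows. Retain a set of four rows if some ordering of it reaches half of the largest value.
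2. Join two rows if they lie together in at least two retained sets.
3. If the resulting graph is that of an $m\times m$ grid in which each horizontal and vertical line is a clique, read off the layout from its lines. Otherwise return zero. When $h=2$, repeat with $Z^\top$.
4. For each of the at most four ways of naming the two families of lines, compute the rank-$K$ SVD of the rearranged data. Return the best fit $\widetilde\Theta$.

**Theorem 3 (Exact Recovery and Oracle Risk).** *Let $h\in\{1,2\}$ and suppose that $\nu^2/(1+\nu^2)\ge C\gamma_h\log^4p$. With probability at least $1-C/p$, Algorithm 2 recovers each unknown layout, up to renaming labels and exchanging its two coordinates, and*
$$\|\widetilde\Theta-\Theta\|_{\rm F}^2\le CKp .$$

### 3.2 Low-Degree Lower Bound

**Theorem 4 (Failure below the Threshold).** *Let $h\in\{1,2\}$, $D+1\le m/2$, and*
$$\nu^2\le\frac{\gamma_h}{32(D+1)^{10}}.$$
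*Every matrix $f(Z)$ whose entries are polynomials of degree at most $D$ satisfies*
$$\mathbb E\|f(Z)-\Theta\|_{\rm F}^2\ \ge\ \Big(1-\nu^2-\frac4{\sqrt p}\Big)\,\mathbb E\|\Theta\|_{\rm F}^2 .$$

The term $\nu^2$ reflects what linear shrinkage gains without using any structure. Taking $D$ to be a power of $\log p$ matches Theorems 2 and 3 up to logarithms. If $\nu^2$ is smaller than $\min(\gamma_h,1)$ by a power of $p$, then even degrees that are a small power of $p$ fail.

**Remark 1 (Interpretation).** Suppose $\gamma_h$ is polynomially small. Within a polylogarithmic window of signal strengths, the error passes from order $\Gamma_h$, the trivial value, to the oracle value $Kp$. When both orderings are unknown and $K\ge\sqrt p$, the low-degree threshold is essentially $p^2$, as if there were no structure at all. Exhaustive search still needs only $Kp$.

## 4 Application to Matrix Models

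In this section $h\in\{1,2\}$, $\Theta_*\in\mathcal M_h$, and $(X_i,Y_i)$, $i\le n$, are i.i.d. Write $\delta_n=\Gamma_h\log^{1/4}p/n$.

### 4.1 Matrix Logistic Regression

Consider a two-group study in which $Y_i$ is uniform on $\{0,1\}$ and
$$X_i=(Y_i-\tfrac12)\,\Theta_*+E_i ,$$
with $E_i$ independent of $Y_i$. If $E_i$ is standard Gaussian, the log-odds of $Y_i$ given $X_i$ equal $\langle X_i,\Theta_*\rangle$. Set $Z=n^{-1/2}\sum_i(2Y_i-1)X_i$ and $\widehat\Theta_*=2\widehat\Theta/\sqrt n$.

**Corollary 1 (Two-Group Model).**

*(a) If $E_i$ is standard Gaussian, Theorems 1–4 hold with $\Theta=\sqrt n\,\Theta_*/2$. The lower bound covers all polynomials of degree $D$ in the predictors, with coefficients that may depend on the responses.*

*(b) Suppose instead that $E_i$ has independent entries with mean zero, variance one, and $(2+2\lambda)$-th absolute moments at most $M$, where $\lambda\in(0,1]$. For $\eta>0$, with probability at least $1-\eta-C/p$,*
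$$\|\widehat\Theta_*-\Theta_*\|_{\rm F}^2\lesssim\delta+\sqrt\delta\,\|\Theta_*\|_{\rm F},\qquad \delta=\delta_n+\frac{Mp^2}{\eta\,n^{1+\lambda}} .$$

For bounded $K$ and $\|\Theta_*\|_{\rm F}\asymp1$, the efficient sample size is thus about $p$, $p^{3/2}$ or $p^{7/4}$ when zero, one or two orderings are unknown. Heavy tails leave these exponents unchanged if $\lambda\ge1/3$ for $h=1$, or $\lambda\ge1/7$ for $h=2$. Both ranges allow infinite kurtosis.

### 4.2 Matrix Trace Regression

Let $Y_i=\langle X_i,\Theta_*\rangle+E_i$, where $X_i$ is standard Gaussian and independent of the scalar noise $E_i$. Following the one-bit approach of Plan and Vershynin (2013), apply Algorithm 1 to $Z=n^{-1/2}\sum_i{\rm sgn}(Y_i)X_i$.

**Corollary 2 (Noise without Moments).** *Suppose that $\Theta_*\ne0$, $\mathbb P(|E_i|\le\|\Theta_*\|_{\rm F})\ge1/2$, and $\delta_n\le1/C$. With probability at least $1-C/p$,*
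$$\Big\|\frac{\widehat\Theta}{\|\widehat\Theta\|_{\rm F}}-\frac{\Theta_*}{\|\Theta_*\|_{\rm F}}\Big\|_{\rm F}^2\lesssim\sqrt{\delta_n}.$$

## 5 Conclusion and Discussion

A correct ordering, such as an anatomical one, adds at most a logarithmic factor of statistical information. Its value is computational: for bounded $K$, it lowers the signal needed by efficient methods by a factor of $p^{1/2}$ or $p^{3/4}$, as measured by the low-degree threshold.

The results have limits. Theorem 4 is unconditional for polynomials, but it is only evidence of hardness for general polynomial-time algorithms. For arbitrary factors we determine the threshold for consistency, while the oracle error $Kp$ is proved only for Gaussian factors. Algorithm 1 is far too large for routine use, and we report no numerical experiments. Unequal factor shapes, sparse factors and correlated predictors are not analysed separately and may have other thresholds.

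## Appendix A. Minimax Risk

**Lemma A.1.** *Let $\mathcal G$ be a nonrandom family of layout pairs with $\Theta\in\bigcup_{g\in\mathcal G}\mathcal M(g)$, and let $\widetilde\Theta$ be a nearest point to $Z$ in this union. For $y>0$, with probability at least $1-e^{-y}$,*
$$\|\widetilde\Theta-\Theta\|_{\rm F}^2\lesssim Kp+\log|\mathcal G|+y .$$

*Proof.* Let $\Theta_g$ be a nearest point to $\Theta$ in $\mathcal M(g)$. Define
$$\xi_g=\frac{\langle W,\Theta_g-\Theta\rangle}{\|\Theta_g-\Theta\|_{\rm F}},\qquad
R_g=\sup_{{\rm rank}(M)\le2K,\ \|M\|_{\rm F}\le1}\langle\mathcal P_g(W),M\rangle,$$
with $0/0=0$. Put $\Delta=\|\widetilde\Theta-\Theta\|_{\rm F}$. If $\widetilde\Theta\in\mathcal M(g)$, then $\|\Theta_g-\Theta\|_{\rm F}\le\Delta$ and $\|\widetilde\Theta-\Theta_g\|_{\rm F}\le2\Delta$. Hence
$$\Delta^2\le2\langle W,\widetilde\Theta-\Theta\rangle\le2\Delta\,(2R_g+|\xi_g|).$$
The function $2R_g+|\xi_g|$ is 3-Lipschitz in $W$, and $\mathbb ER_g\le\sqrt{2K}\,\mathbb E\|\mathcal P_g(W)\|_{\rm op}\le2\sqrt{2Kp}$. Gaussian concentration and a union bound finish the proof. ∎

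*Proof of Theorem 1.* The upper bounds follow by integrating Lemma A.1, with $|\mathcal G|\le(p!)^h$.

For the lower bounds, $\mathcal M_0$ contains all matrices whose rearrangement has entries $\pm1$ in its first $K$ rows and zeros elsewhere. The uniform prior on these has Bayes risk of order $Kp$.

Taking $A_1=sI$ and $B_1=I$ shows that $\mathcal M_1$ contains $s\Pi$ for every permutation matrix $\Pi$. At most $2^p\lfloor p/2\rfloor!$ permutations differ from a given one in at most $p/2$ places. A greedy choice therefore gives at least $(p/8)^{p/2}$ such matrices, with pairwise squared distances in $[s^2p,2s^2p]$. For large $p$, Fano's inequality with $s^2$ a small multiple of $\log p$ gives risk of order $p\log p$. For bounded $p$, the bound $Kp$ suffices. ∎

## Appendix B. The Semidefinite Estimator

*Proof of Theorem 2.*

*Step 1.* (A feasible matrix that fixes the signal)

Let $(a,b)$ and $(c,d)$ be true layouts. For a cell $x=(i,j)$, define
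$$\big(u(x),v(x)\big)=\begin{cases}\big((a(i),c(j)),\,(b(i),d(j))\big),&h=1,\\ \big((a(i),j),\,(b(i),j)\big),&h=2.\end{cases}$$
This map is injective. Let $M$ hold $\Theta_x$ at position $(u(x),v(x))$ and zeros elsewhere.

For $h=1$, $M$ is the rearranged matrix. For $h=2$, it is block diagonal, with one block for each column of $\Theta$, and each block has rank at most $K$ by (1). In both cases ${\rm rank}(M)\le K_h$.

Let $P$ be the orthogonal projector onto the row space of $M$, and set
$$S^*_{xx'}=1\{u(x)=u(x')\}\,P_{v(x)v(x')} .$$
This is a principal submatrix of $I\otimes P$, so $0\preceq S^*\preceq I$. Since $MP=M$, we have $S^*\theta=\theta$.

Let $\rho^*\in\mathcal R$ be the indicator of the row rectangles. Define vectors indexed by pairs of cells,
$$g_{vv'}(x,x')=1\{u(x)=u(x'),\ v(x)=v,\ v(x')=v'\}.$$
The entry of $\sum_{v,v'}g_{vv'}g_{vv'}^\top$ at $((x_1,x_2),(x_3,x_4))$ is the indicator that
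$$u(x_1)=u(x_2),\quad u(x_3)=u(x_4),\quad v(x_1)=v(x_3),\quad v(x_2)=v(x_4).$$
These conditions say that $\mathbf i$ is a rectangle and $\mathbf j\in\mathcal J_h$. Therefore
$$Q(\rho^*)=\sum_{v,v'}g_{vv'}g_{vv'}^\top,\qquad {\rm vec}(S^*)=\sum_{v,v'}P_{vv'}g_{vv'} .$$
By Cauchy–Schwarz, $\langle{\rm vec}(S^*),y\rangle^2\le\|P\|_{\rm F}^2\,y^\top Q(\rho^*)y$ for all $y$. Since $\|P\|_{\rm F}^2\le K_h$, the pair $(S^*,\rho^*)$ satisfies (3).

*Step 2.* (Deterministic error bound)

Write $\Lambda=\Lambda(W)$ and $H=I-\widehat S$. Every feasible $S$ satisfies $\|Sw\|_2^2\le w^\top Sw\le\Lambda$. Optimality and $S^*\theta=\theta$ give
$$z^\top Hz\le z^\top(I-S^*)z=w^\top(I-S^*)w\le\|w\|_2^2 .$$
Expand the left side and use $\theta^\top w=\theta^\top S^*w$. This yields
$$\theta^\top H\theta\le w^\top\widehat Sw+2\theta^\top\widehat Sw-2\theta^\top S^*w\le\Lambda+4\sqrt\Lambda\,\|\theta\|_2 .$$
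Finally, $\widehat Sz-\theta=\widehat Sw-H\theta$ and $\|H\theta\|_2^2\le\theta^\top H\theta$. This proves (4).

*Step 3.* (Quartic sums of the noise)

Let $W_i$ be row $i$ of $W$. In both cases $T_W(\mathbf i)=\langle W_{i_1},V\rangle$, where $V$ depends only on rows $i_2,i_3,i_4$.

- For $h=1$, reshape each row into an $m\times m$ matrix using $\omega$. Then $V=W_{i_2}W_{i_4}^\top W_{i_3}$. With probability at least $1-pe^{-m/2}$, all reshaped rows have spectral norm at most $3\sqrt m$. On this event $\|V\|_{\rm F}\le27m^2$.
- For $h=2$, $V$ is the entrywise product of the three rows. A fourth-moment bound and a union bound give $\max_i\sum_jW_{ij}^6\le16p$ with probability at least $1-C/p$. On this event, Hölder's inequality gives $\|V\|_2^2\le16p$.

In both cases $V$ has Euclidean norm at most $C\sqrt{N_h}$, and each row has norm at most $C\sqrt p$. Hence $|T_W(\mathbf i)|\le C\sqrt{pN_h}$ for every $\mathbf i$.

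If the four indices are distinct, $W_{i_1}$ is independent of $V$. A Gaussian tail bound over the $p^4$ quadruples then gives $|T_W(\mathbf i)|\le C\sqrt{N_h\log p}$ for all of them, with total failure probability at most $C/p$.

*Step 4.* (Bound on $\Lambda$)

Constraint (3) says that ${\rm vec}(S){\rm vec}(S)^\top\preceq K_hQ(\rho)$. Test it against $w\otimes w$ and use the two mass constraints on $\rho$:
$$(w^\top Sw)^2\le K_h\sum_{\mathbf i}\rho(\mathbf i)T_W(\mathbf i)
\le CK_h\Big(p^2\sqrt{N_h\log p}+p^{3/2}\sqrt{pN_h}\Big)\le C\,\Gamma_h^2\sqrt{\log p}. \qquad ∎$$

Exact optimization is not needed. Adding $p^{-4}I$ to $Q(\rho)$ gives the bounded feasible set an interior ball of inverse polynomial radius, so the ellipsoid method applies. This adds only $O(K_h)$ to the bound in Step 4. An error $\varepsilon$ in the objective adds $2\varepsilon$ to (4).

## Appendix C. Exact Recovery

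### C.1 Cumulants Given the Layouts

We use three standard identities. First, a mixed moment is the sum, over partitions of its factors, of the products of the cumulants of the blocks. These relations determine the cumulants uniquely.

Second, if the families $(F_l)$ and $(G_l)$ are independent, then (Leonov and Shiryaev, 1959)
$$\kappa(F_1G_1,\dots,F_rG_r)=\sum_{\mathcal A\vee\mathcal B=\{[r]\}}\ \prod_{L\in\mathcal A}\kappa(F_l:l\in L)\prod_{L\in\mathcal B}\kappa(G_l:l\in L), \tag{5}$$
where $\mathcal A,\mathcal B$ are partitions of $[r]$ and $\vee$ denotes their join.

Third, by the law of total cumulance (Brillinger, 1969), a joint cumulant is the sum, over partitions, of the joint cumulant of the conditional cumulants of the blocks.

Fix cells $x_s=(i_s,j_s)$, $s\in[t]$. Two perfect matchings $\alpha,\beta$ of $[t]$ split $[t]$ into alternating cycles; a pair common to both is a cycle of length two. For a cycle $O$, let $F_O$ be the indicator that $a(i_s)$ agrees across each $\alpha$-pair in $O$ and $b(i_s)$ agrees across each $\beta$-pair in $O$. Define $G_O$ in the same way from $c(j_s)$ and $d(j_s)$.

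Centered Gaussian variables have only second cumulants, and cumulants add over the $K$ independent terms of (1). So (5) gives
$$\kappa(\Theta_{x_1},\dots,\Theta_{x_t}\mid\pi,\omega)=\nu^tK^{1-t/2}\sum_{(\alpha,\beta)\text{ forming one cycle}}F_{[t]}\,G_{[t]} . \tag{6}$$
In particular, odd cumulants vanish, and the second cumulant is $\nu^21\{x_1=x_2\}$. The matrix $Z$ has the same cumulants, except that the second is $(1+\nu^2)1\{x_1=x_2\}$.

### C.2 Proof of Theorem 3

Condition on the layouts. Write $N=N_h$, $\gamma=\gamma_h$, $\mu=N\nu^4/K$ and $\chi=\nu^2/(1+\nu^2)$. Fix four distinct rows $\mathbf i$.

*Step 1.* (Mean)

The four cells in each term of $T_Z(\mathbf i)$ are distinct, so only the fourth cumulant contributes. If no reordering of $\mathbf i$ is a rectangle, (6) vanishes. Otherwise exactly one pair $(\alpha,\beta)$ satisfies the row conditions, and the mean lies in $[0,\mu]$. It equals $\mu$ when $\mathbf i$ itself is a rectangle, since every $\mathbf j\in\mathcal J_h$ is a column rectangle.

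*Step 2.* (Variance)

The variance is a sum over $\mathbf j,\mathbf j'\in\mathcal J_h$ and over partitions of the eight factors in which some block meets both quadruples. All blocks must have even size. A block of size two must join position $s$ in one quadruple to position $s$ in the other, and it forces $j_s=j'_s$. Up to absolute constants, the contributions are as follows.

| Block sizes | Product of cumulants | Number of pairs $(\mathbf j,\mathbf j')$ | Contribution divided by $\mu^2$ |
|---|---|---|---|
| $2,2,2,2$ | $(1+\nu^2)^4$ | $N$ | $(\gamma/\chi)^4$ |
| $2,2,4$ | $(1+\nu^2)^2\nu^4/K$ | $N^{3/2}$ | $(\gamma/\chi)^2$ |
| $2,6$ | $(1+\nu^2)\nu^6/K^2$ | $N^2/p$ | $1/(\chi p)$ |
| $4,4$ or $8$ | $\nu^8/K^2$ | $N^2/m$ | $1/m$ |

For the second line, two columns of a rectangle determine at least three of its four labels. The count is therefore at most $Nm$ for $h=1$, and it is $N$ for $h=2$. For the last line, a cycle meeting both quadruples forces a label of $\mathbf j$ to equal a label of $\mathbf j'$, and each label is uniform on $[m]$ when $\mathbf j$ is uniform on $\mathcal J_h$.

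Since $\chi\ge\gamma\ge1/m$, we obtain
$${\rm Var}\,T_Z(\mathbf i)\le C\mu^2\big((\gamma/\chi)^2+1/m\big).$$

*Step 3.* (Recovery)

The statistic $T=T_Z(\mathbf i)$ is a polynomial of degree 8 in independent Gaussian variables. Hypercontractivity (Janson, 1997, Theorem 5.10) gives $\|T-\mathbb ET\|_{L^q}\le(q-1)^4\sqrt{{\rm Var}\,T}$ for $q\ge2$. Take $q=6\log p$ and apply Markov's inequality and a union bound. Under the hypothesis, and for large $p$, all the statistics lie within $\mu/10$ of their means with probability at least $1-p^{-2}$. Bounded $p$ is covered by enlarging $C$.

On this event the retained sets are exactly the rectangles with four distinct rows. Two rows lie in $m-1\ge2$ such sets if they share a label, and in exactly one otherwise. The algorithm therefore finds the grid graph. Each line consists of an edge together with the common neighbours of its endpoints, and the lines form two parallel families. The same argument applies to $Z^\top$ when $h=2$.

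Renaming labels does not change $\mathcal M(\pi,\omega)$. Thus, on this event, the algorithm performs least squares over at most four models that are determined by the true layouts and include the true model. Lemma A.1, applied conditionally on $\Theta$ and the layouts with $y=p$, completes the proof. ∎

## Appendix D. The Low-Degree Lower Bound

### D.1 Cumulants of a Random Layout

**Lemma D.1.** *Let $(a,b)$ be a uniform layout. Let $I_1,\dots,I_r\subseteq[p]$ be nonempty, with $\sum_l|I_l|\le t$ and $4r\le t\le m/2$. Let $F_l$ be the indicator of a system of equalities $a(i)=a(i')$ or $b(i)=b(i')$, whose graph has vertex set $I_l$ and is connected. With $u=|\bigcup_lI_l|$,*
$$|\kappa(F_1,\dots,F_r)|\le2^t(t!)^{3/2}\,m^{1-u}.$$

*Proof.*

*Step 1.* (Expansion around independent labels)

For $L\subseteq[r]$, put $U_L=\bigcup_{l\in L}I_l$ and $u_L=|U_L|$. Let $\xi_i$ be i.i.d. uniform on $[m]^2$. The layout restricted to $U_L$ has the law of $\xi$ conditioned on taking distinct values. This event has probability $\prod_{k<u_L}(1-k/p)$, and its indicator is
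$$\det\big(1\{\xi_i=\xi_{i'}\}\big)_{i,i'\in U_L}=\sum_g{\rm sgn}(g)\,1\{\xi\circ g=\xi\},$$
where $g$ ranges over the permutations of $U_L$.

Let $y=(y_i)_{i\in U_L}$ assign to each $i$ a finite, possibly empty, word in the elements of $U_L$ smaller than $i$. Let $|y|$ be the total length. For $0\le s\le1/m$,
$$\sum_ys^{|y|}=\prod_{k<u_L}(1-ks)^{-1}. \tag{7}$$
Using (7) with $s=1/p$, we get the absolutely convergent expansion
$$\mathbb E\prod_{l\in L}F_l=\sum_{g,y}{\rm sgn}(g)\,p^{-|y|}\;\mathbb P\big(F_l(\xi)=1\ \text{for all } l\in L,\ \xi\circ g=\xi\big). \tag{8}$$

Attach to each term a graph on $U_L$. Its edges are the equalities of the $F_l$, the pairs $\{i,g(i)\}$, and the pairs joining $i$ to each letter of $y_i$. Let $\psi(L)$ be the sum of the terms whose graph is connected. Each term of (8) factorizes over the components of its graph, and each $I_l$ lies in one component. Hence
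$$\mathbb E\prod_{l\in L}F_l=\sum_{\mathcal C}1\{\text{the sets }U_{L'},\ L'\in\mathcal C,\text{ are disjoint}\}\prod_{L'\in\mathcal C}\psi(L'), \tag{9}$$
where $\mathcal C$ ranges over the partitions of $L$.

*Step 2.* (Connected terms)

Consider a connected term, and suppose its graph has $k$ components once the word edges are removed. Reveal the labels along a spanning forest. Each edge forces at least one coordinate to agree, so the probability in (8) is at most $m^{k-u_L}$. Connectedness requires $|y|\ge k-1$. Since $p=m^2$, the term has absolute value at most $m^{1-u_L}m^{-|y|}$.

Sum over $g$, and over $y$ using (7) with $s=1/m$. As $u_L\le m/2$, this gives
$$|\psi(L)|\le2^{u_L}\,u_L!\;m^{1-u_L}. \tag{10}$$

*Step 3.* (From moments to cumulants)

Let $H_{\mathcal C}$ be the graph on $\mathcal C$ that joins two parts when their sets $U_{L'}$ intersect. The indicator in (9) equals $\sum_E(-1)^{|E|}$, summed over all sets $E$ of edges of $H_{\mathcal C}$. Grouping the parts according to the components of $E$ puts (9) in the form of the moment–cumulant relations. By uniqueness,
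$$\kappa(F_1,\dots,F_r)=\sum_{\mathcal C}\phi(H_{\mathcal C})\prod_{L\in\mathcal C}\psi(L),\qquad
\phi(H)=\sum_{E\text{ connected and spanning}}(-1)^{|E|},$$
where $\mathcal C$ now ranges over the partitions of $[r]$.

The recursion $\phi(H)=\phi(H-\epsilon)-\phi(H/\epsilon)$, for a non-loop edge $\epsilon$, shows that $|\phi(H)|$ is at most the number of spanning trees of $H$. So it is at most $r^r$, and it vanishes for disconnected $H$.

If $H_{\mathcal C}$ is connected, then $\sum_{L\in\mathcal C}(u_L-1)\ge u-1$. Also $\sum_{L\in\mathcal C}u_L\le t$. By (10), the product of the $\psi(L)$ is at most $2^t\,t!\,m^{1-u}$ in absolute value. There are at most $r^r$ partitions, and $r^{2r}\le(t/4)^{t/2}\le\sqrt{t!}$. ∎

### D.2 Proof of Theorem 4

*Step 1.* (Reduction to cumulants)

We use Theorem 2.2 of Schramm and Wein (2022). For $Z=\Theta+W$, with $W$ standard Gaussian and independent of $\Theta$, every polynomial $f$ of degree at most $D$ satisfies
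$$\mathbb E\big(f(Z)-\Theta_x\big)^2\ge\mathbb E\Theta_x^2-\sum_{k=0}^D\frac1{k!}\sum_{x_1,\dots,x_k}\kappa(\Theta_x,\Theta_{x_1},\dots,\Theta_{x_k})^2 .$$
Let $\|\kappa_t\|^2=\sum_{x_1,\dots,x_t}\kappa(\Theta_{x_1},\dots,\Theta_{x_t})^2$. Summing over $x$ gives
$$\mathbb E\|f(Z)-\Theta\|_{\rm F}^2\ge\nu^2p^2-\sum_{t=1}^{D+1}\frac{\|\kappa_t\|^2}{(t-1)!}. \tag{11}$$
The odd terms vanish, and $\|\kappa_2\|^2=\nu^4p^2$.

*Step 2.* (Cycles have length at least four)

Let $t\ge4$ be even. The law of total cumulance and (6) give
$$\kappa(\Theta_{x_1},\dots,\Theta_{x_t})=\nu^t\sum_{(\alpha,\beta)}K^{r-t/2}\,\kappa(F_1G_1,\dots,F_rG_r). \tag{12}$$
Here $O_1,\dots,O_r$ are the cycles of $(\alpha,\beta)$, and $F_l=F_{O_l}$, $G_l=G_{O_l}$. There are $((t-1)!!)^2\le t!$ pairs of matchings.

Suppose some cycle is $\{s,s'\}$. Because layouts are injective, its indicator $F_lG_l=1\{x_s=x_{s'}\}$ is deterministic. Since $r\ge2$ in this case, the cumulant vanishes. Only pairs whose cycles all have length at least four remain, and for these
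$$r\le t/4 .$$

*Step 3.* (Summation over cells)

Fix such a pair $(\alpha,\beta)$. For $L\subseteq[r]$, put $t_L=\sum_{l\in L}|O_l|$. The cumulant $\kappa(F_l:l\in L)$ depends only on the $t_L$ row indices in these cycles. Lemma D.1 applies to it, with $I_l=\{i_s:s\in O_l\}$ and $t_L$ in place of $t$.

These indices have at most $t_L!$ equality patterns. A pattern with $u$ distinct values is realized by at most $p^u=m^{2u}$ tuples. The sum of $\kappa(F_l:l\in L)^2$ over the indices is therefore at most $4^{t_L}(t_L!)^4\,p$. Different parts of a partition $\mathcal A$ of $[r]$ involve different positions, so
$$\sum_{\mathbf i\in[p]^t}\ \prod_{L\in\mathcal A}\kappa(F_l:l\in L)^2\le4^t(t!)^4\,p^{|\mathcal A|}. \tag{13}$$

*Case $h=1$.* The $G_l$ are deterministic, and they all equal one for exactly $m^t$ column tuples. Applying (13) with one part gives
$$\sum_{\mathbf i,\mathbf j}\kappa(F_1G_1,\dots,F_rG_r)^2\le4^t(t!)^4\,p\,m^t .$$

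*Case $h=2$.* Apply (5). The bipartite graph whose vertices are the parts of $\mathcal A$ and $\mathcal B$, and whose edges are the elements of $[r]$, is connected. Hence $|\mathcal A|+|\mathcal B|\le r+1$. There are at most $(r!)^2$ terms, and $(r!)^4\le t!$. Using (13) for both rows and columns,
$$\sum_{\mathbf i,\mathbf j}\kappa(F_1G_1,\dots,F_rG_r)^2\le16^t(t!)^9\,p^{r+1}\le16^t(t!)^9\,p^{1+t/4}.$$

In (12) we have $K^{2r-t}\le K^{-t/2}$. Moreover $m^tK^{-t/2}=\gamma_1^{-t}$ and $p^{t/4}K^{-t/2}=\gamma_2^{-t}$. The triangle inequality over $(\alpha,\beta)$ now gives, in both cases,
$$\|\kappa_t\|^2\le16^t(t!)^{11}\,p\,(\nu^2/\gamma_h)^t .$$

*Step 4.* (Conclusion)

For $t\ge4$, the bound $t!\le2t^{t-2}$ implies $t\,(t!)^{10}\le t^{10(t-1)}$. Also $\gamma_hp\ge m$. Hence, for $4\le t\le D+1$,
$$\frac{\|\kappa_t\|^2}{(t-1)!\;\nu^2p^2}\le\frac{16}m\Big(\frac{16\,t^{10}\nu^2}{\gamma_h}\Big)^{t-1}\le\frac{16}m\,2^{-(t-1)} .$$
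These terms sum to at most $4/m$. Substituting in (11) proves the theorem. ∎

## Appendix E. Matrix Models

*Proof of Corollary 1.* (a) We have $Z=\sqrt n\,\Theta_*/2+W$ with $W$ standard Gaussian. Moreover $(2Y_i-1)X_i=Z/\sqrt n+R_i$, where the Gaussian residuals $(R_i)$ and the responses $(Y_i)$ are jointly independent of $(Z,\Theta_*)$. So $Z$ is sufficient. Averaging an estimator over $(R_i)$ and $(Y_i)$ turns a polynomial of degree $D$ in the predictors into one of degree at most $D$ in $Z$. By Jensen's inequality, this does not increase the risk.

(b) We use the following theorem of Rio (2009). If $\zeta_i$ are independent and centered with total variance $s^2$, then $\sum_i\zeta_i$ can be coupled with a $N(0,s^2)$ variable with mean squared difference at most $Cs^{-2}\sum_i\mathbb E\zeta_i^4$.

Condition on the responses and fix a cell. Let $\xi$ be its noise variable, and let $\xi'$ be $\xi\,1\{|\xi|\le\sqrt n\}$ minus its mean. Then
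$$\mathbb E(\xi-\xi')^2\le Mn^{-\lambda},\qquad \mathbb E\xi'^4\le16Mn^{1-\lambda},\qquad \big|\sqrt{{\rm Var}\,\xi'}-1\big|^2\le Mn^{-\lambda}.$$
If $Mn^{-\lambda}\le1/4$, Rio's bound and the triangle inequality couple the noise in this cell of $Z$ with a $N(0,1)$ variable, with mean squared difference at most $CMn^{-\lambda}$. Otherwise an independent coupling gives the same bound.

Couple the cells independently. The noise in $Z$ is then $W+\Delta$, with $W$ standard Gaussian and $\mathbb E\|\Delta\|_{\rm F}^2\le CMp^2n^{-\lambda}$. Since $0\preceq S\preceq I$,
$$\Lambda(W+\Delta)\le2\Lambda(W)+2\|\Delta\|_{\rm F}^2 .$$
Theorem 2 and Markov's inequality give the claim. ∎

*Proof of Corollary 2.* Put $U=\Theta_*/\|\Theta_*\|_{\rm F}$ and $g_i=\langle X_i,U\rangle$. The part of $X_i$ orthogonal to $U$ is independent of $(g_i,Y_i)$. The part of $Z$ orthogonal to $U$ is therefore standard Gaussian on that subspace. With an independent $g_0\sim N(0,1)$, we can write $Z=\zeta U+W$, where $W$ is standard Gaussian and
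$$\zeta=n^{-1/2}\sum_i{\rm sgn}(Y_i)\,g_i-g_0 .$$
Let $\varphi$ be the standard normal density. Then
$$\mathbb E\zeta=2\sqrt n\,\mathbb E\varphi\big(E_1/\|\Theta_*\|_{\rm F}\big)\ge\varphi(1)\sqrt n,\qquad {\rm Var}\,\zeta\le2 .$$
As $\varphi(1)>0.24$, Chebyshev's inequality gives $\zeta\ge\sqrt n/5$ with probability at least $1-C/n\ge1-C/p$.

Inequality (4) is deterministic, so it applies to the random signal $\zeta U\in\mathcal M_h$. It yields $\|\widehat\Theta/\zeta-U\|_{\rm F}^2\lesssim\sqrt{\delta_n}$. Normalizing $\widehat\Theta$ at most doubles its distance to $U$. ∎
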